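# How Many Equations Does the Alternating Method Need? A Sharp Threshold at $2r+1$ for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the alternating method for matrix completion in which every row and column is updated from only $k$ of its observed equations, drawn at random in each iteration from one fixed observation set. For matrices with Gaussian factors of fixed rank $r\ge2$, we show that the threshold for convergence is $k=2r+1$. For $k\ge 2r+1$ the method converges locally, and each iteration reduces the error by a factor arbitrarily close to
$$\lambda=\frac{(k-2)(r+2)}{(k+2)(k-r-1)},$$
whatever the condition number. Apart from three small pairs $(r,k)$, we also prove that this rate is exact and that the basin of attraction does not shrink with the matrix size. For $k\le 2r$ the method fails to converge in the large-matrix limit, even from an arbitrarily small random perturbation of the solution.

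## 1 Introduction

*Matrix completion* asks for a rank-$r$ matrix $L_*\in\mathbb R^{m\times n}$, given its entries on a set $\Omega$. Writing $L_*=XY^\top$ turns the problem into the bilinear system
$$x_i^\top y_j=(L_*)_{ij},\qquad (i,j)\in\Omega. \tag{1}$$
Cai and Li (2020) discard suspected outliers and solve (1) by an alternating direction method (ADM), which fixes one factor and computes the other by least squares. To bring the cost of an iteration down to $O((m+n)r^3)$, they propose keeping only $O(r)$ randomly chosen equations in each row and column. They also suggest that more than $2r$ equations are enough, because a Gaussian matrix of that shape is usually well conditioned. Their theorems do not cover this subsampled iteration. We ask how many equations it really needs.

The classical analyses of alternating minimization use a fresh batch of observations in every iteration, with a number of entries per row that grows with the matrix (Jain et al., 2013; Hardt, 2014). Sun and Luo (2016) avoid fresh batches by adding a regularizer. Gu et al. (2023) use sketching to solve the full regressions accurately in time nearly linear in $|\Omega|$. Sharp rate predictions are known for rank-one matrix sensing with fresh batches (Chandrasekher et al., 2022). Recent work reaches the optimal or nearly optimal *total* number of observations (Cai et al., 2026; Hariri, 2026; Yan et al., 2026), which is a different quantity from the one studied here.

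The closest result we know is that of Gamarnik et al. (2017). For any $\mu$-incoherent matrix with condition number $\kappa$, their thresholded ADM reaches accuracy $\varepsilon$ using $O(\kappa^2\mu^2r^4+\mu r\log(1/\varepsilon))$ fresh entries per row in each iteration. An extra hypothesis removes the second term. We borrow their ideas of testing the local Gram matrices and of counting bad rows by graph expansion.

**Contribution.** For Gaussian factors, the model used in the experiments of Cai and Li, we prove three things.

- $2r+1$ equations per row suffice for exact recovery, for every fixed condition number and without fresh observations.
- $2r$ equations do not suffice.
- Above the threshold, the rate is $\lambda$.

The pairs $(r,k)=(2,5),(2,6),(3,7)$ are a partial exception. For them we prove convergence only from a neighborhood that shrinks with the matrix size. We also show that no other distribution of the rows makes the linearized iteration mean-square stable with fewer than $2r$ equations.

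Section 2 states the algorithm and Section 3 the results. Section 4 evaluates the rate, and Section 5 concludes. All proofs are in the supplementary materials.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $A^\dagger$ for the pseudoinverse. For a list $S$ of indices, $Y_S$ consists of the corresponding rows of $Y$. We put $\Omega_i=\{j:(i,j)\in\Omega\}$ and $N=\max\{m,n\}$. The letter $C$ denotes constants independent of $m,n,p$ and of the iteration number.

## 2 Algorithm

### 2.1 Problem formulation and difficulty

Fix integers $k\ge r\ge2$ and a positive diagonal matrix $D\in\mathbb R^{r\times r}$. We let $N\to\infty$ under two assumptions.

**(A1)** $L_*=UDV^\top$, where the rows $u_i$ of $U\in\mathbb R^{m\times r}$ and $v_j$ of $V\in\mathbb R^{n\times r}$ are independent $\mathcal N(0,I_r)$ vectors.

**(A2)** Each entry is observed independently with probability $p$, where $p\min\{m,n\}\ge\log^6N$.

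The observed entries are exact. In the robust problem, this corresponds to the stage at which randomly located outliers have been removed. We do not analyze their detection.

Since $k$ is fixed, the small regressions do not concentrate. In every iteration, a positive fraction of the rows amplify their input errors. The question is whether these errors die out or multiply.

### 2.2 Algorithm details

> **Algorithm 1 (subsampled ADM).** Input: $Z_0\in\mathbb R^{n\times r}$, the number $k$, and a tolerance $\tau>0$.
>
> For odd $t$, put $Y=Z_{t-1}$ and $\Sigma=Y^\top Y/n$. Independently for each row $i$:
>
> 1. Draw a list $S$ of $k$ independent uniform elements of $\Omega_i$.
> 2. Accept $S$ if $Y_S^\top Y_S\succeq\tau\Sigma$. Otherwise draw again, using at most $t+\lceil2\log_2N\rceil$ draws.
> 3. Set $x_i=Y_S^\dagger (L_*)_{(i,S)}^\top$, or $x_i=0$ if no list was accepted.
>
> Put $Z_t=X$ and $L_t=XY^\top$. For even $t$, exchange the roles of rows and columns.

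We call each $t$ a *step*, so an iteration consists of two steps. The test only excludes nearly singular systems. For small $\tau$ it is rarely failed.

Replacing a full-rank $Y$ by $YA$, with $A$ invertible, leaves the test unchanged and replaces $X$ by $XA^{-\top}$. The factors may therefore be orthonormalized at will. We measure the error by $\theta_t=\|\sin\Theta(Z_t,V)\|$ for even $t$ and $\theta_t=\|\sin\Theta(Z_t,U)\|$ for odd $t$. Here $\Theta$ is the matrix of canonical angles, and $\theta_t=1$ if $Z_t$ is rank deficient.

## 3 Convergence

We first study the linearized iteration, which explains the threshold. We then turn to Algorithm 1 itself.

### 3.1 Linearized case

Suppose that $y_j=v_j+D^{-1}F_jv_j$ for some $r\times r$ matrices $F_j$. An accepted list gives $D^{-1}x_i=u_i+D^{-1}Fu_i$, where
$$F=-\sum_{j\in S}(Y_S^\top Y_S)^{-1}y_jv_j^\top F_j^\top. \tag{2}$$
So the form of the error is preserved. To first order,
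$$F=-\sum_{l=1}^kW_lF_l^\top,\qquad W_l=\Big(\sum_{s=1}^kv_sv_s^\top\Big)^{-1}v_lv_l^\top. \tag{3}$$
This is a matrix version of the smoothing transformation (Durrett and Liggett, 1983). For independent Gaussian $v_1,\dots,v_k$ and any unit vector $z$, define
$$\Phi(q)=k\,\mathbb E|W_1z|^q,\qquad \Lambda=\min_{q\le2}\Phi(q).$$
If the $F_l$ are i.i.d., centered and independent of the $v_l$, then (3) multiplies their mean square by $\Phi(2)$. Growth in mean square could be due to very rare events. The quantity $\Lambda$ is what rules this out.

**Theorem 1.** *If $k\ge r+2$, then $\Phi(2)=\lambda$. If $k\ge2r+1$, then $\Lambda=\lambda<1$. If $r\le k\le2r$, then $\Lambda>1$.*

**Remark 1.** The margin is narrow:
$$\lambda=1+\frac1{r+1}\quad(k=2r),\qquad \lambda=1-\frac{2}{r(2r+3)}\quad(k=2r+1).$$
The usual risk formula $r/(k-r-1)$ for Gaussian regression would predict the threshold $2r+2$. It does not apply, because the error in $y_j$ is proportional to $v_j$.

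**Theorem 2.** *Let the $v_l$ in (3) be i.i.d. from any law that gives no mass to hyperplanes through the origin, with $\mathbb E\|W_1\|^2<\infty$. Then the map $\mathcal T(A)=\sum_l\mathbb E\,W_lAW_l^\top$ has spectral radius at least $r/(k-r+1)$.*

Over one iteration of (3), covariances evolve by the tensor product of two such maps. Mean-square stability thus requires $k\ge2r$ for all such laws.

### 3.2 Partial observation case

**Theorem 3.** *Assume (A1) and (A2). Let $k\ge2r+1$ and $\lambda<\rho<1$. For every sufficiently small $\tau>0$ there is a constant $C$ such that, with probability tending to one, $(U,V,\Omega)$ has the following property. For every $Z_0$, Algorithm 1 satisfies*
$$\max\Big\{\theta_t,\ \frac{\|L_t-L_*\|_F}{\|L_*\|_F}\Big\}\le\rho^{t/2}\qquad\text{for all }t\ge1,$$
*except with probability, over its own draws, at most*

*(a) $C\theta_0+1/N$, if $k\ge r+5$;*

*(b) $CN\theta_0^2+1/N$, in all cases.*

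The condition in (a) excludes only $(r,k)=(2,5),(2,6),(3,7)$.

**Remark 2.** The start may depend on the data. Let $Z_0$ consist of the top $r$ right singular vectors of the zero-filled observed matrix $\Pi_\Omega(L_*)$. The entries of $L_*$ are $O(\log N)$, so the matrix Bernstein inequality gives $\|p^{-1}\Pi_\Omega(L_*)-L_*\|=O(\sqrt{mn}\log^{-3/2}N)$. Wedin's theorem then gives $\theta_0\to0$, and (a) yields exact recovery with probability tending to one. For the three excluded pairs, $O(\log N)$ preliminary steps with $k=8$ reach the basin in (b).

The proof also shows that, inside the basin, a step has expected cost $O((m+n)kr^2)$, regardless of $|\Omega|$.

**Theorem 4.** *Assume (A1) and (A2). Let $Z_0=\alpha V+\Xi$, where $\alpha\ge0$ is fixed and $\Xi$ is an independent standard Gaussian matrix. For each $t$, the error $\theta_t$ converges in probability to a number $\vartheta_t$ as $N\to\infty$.*

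*(a) If $r\le k\le2r$, there is $\vartheta_*>0$ such that $\limsup_t\vartheta_t\ge\vartheta_*$ for all sufficiently small $\tau$ and all $\alpha$.*

*(b) If $k\ge2r+1$ and $0<\rho<\lambda$, then $\limsup_t\vartheta_t^{2/t}\ge\rho$ for all sufficiently small $\tau$ and all $\alpha$.*

**Remark 3.** Here $\vartheta_0=(1+\alpha^2)^{-1/2}$. Once $C\vartheta_0<1$, Theorem 3(a) gives $\vartheta_t\le\rho^{t/2}$, because the limit is deterministic. Thus, for $r\ge4$, small $\tau$ and large $\alpha$,
$$\vartheta_t\to0\quad\Longleftrightarrow\quad k\ge2r+1,$$
and the rate per iteration tends to $\lambda$ as $\tau\to0$.

The order of limits matters in Theorem 4. At fixed size with $p=1$, all rows can draw the same list by accident, which recovers the subspace at once.

## 4 Numerical Values

The following values for $r=10$ are computed from the formula for $\lambda$, not from simulations. The last line is $k/\log_{10}(1/\lambda)$, the number of equations a row uses per digit of accuracy.

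| $k$ | 20 | 21 | 30 | 50 | 100 |
|---|---|---|---|---|---|
| $\lambda$ | 1.091 | 0.991 | 0.553 | 0.284 | 0.130 |
| equations per digit | – | about 5500 | 116 | 91 | 113 |

For $k=cr$ and large $r$, the formula gives $\lambda\approx1/(c-1)$. The cost $c/\log(c-1)$ is then smallest at $c\approx4.59$.

## 5 Conclusion

The rule "more than $2r$ equations" is the exact stability condition of the subsampled ADM for Gaussian factors. It comes from the branching of errors between rows and columns. Our constants depend on $r,k,D,\rho,\tau$, and we have not optimized the logarithmic power in (A2). A size-independent basin for the three excluded pairs remains to be established.

## References

- D. Aldous and A. Bandyopadhyay (2005). A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15.
- J. D. Biggins (1977). Chernoff's theorem in the branching random walk. *J. Appl. Probab.* 14.
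- J.-F. Cai, X. Lu and J. You (2026). Near-optimal nonconvex matrix completion. arXiv:2609.17048.
- Y. Cai and P. Li (2020). Solving the robust matrix completion problem via a system of nonlinear equations. arXiv:2003.10992.
- K. A. Chandrasekher, M. Lou and A. Pananjady (2022). Alternating minimization for generalized rank one matrix sensing: sharp predictions from a random initialization. arXiv:2207.09660.
- R. Durrett and T. Liggett (1983). Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete* 64.
- D. Gamarnik, Q. Li and H. Zhang (2017). Matrix completion from $O(n)$ samples in linear time. arXiv:1702.02267.
- Y. Gu, Z. Song, J. Yin and L. Zhang (2023). Low rank matrix completion via robust alternating minimization in nearly linear time. arXiv:2302.11068.
- M. Hardt (2014). Understanding alternating minimization for matrix completion. arXiv:1312.0925.
- E. Hariri (2026). Optimal matrix completion. arXiv:2611.40571.
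- P. Jain, P. Netrapalli and S. Sanghavi (2013). Low-rank matrix completion using alternating minimization. arXiv:1212.0467.
- J. Mourtada (2019). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. arXiv:1912.10754.
- R. Sun and Z.-Q. Luo (2016). Guaranteed matrix completion via non-convex factorization. *IEEE Trans. Inform. Theory* 62.
- J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
- H. Yan et al. (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

# Supplementary Materials

## 6 Preliminary Lemmas

Put $\nu=k-r$. For independent Gaussian vectors $v_2,\dots,v_k$ and a standard normal scalar $g$, define
$$G_y=yy^\top+\sum_{l=2}^kv_lv_l^\top,\qquad \phi_q(y)=k\,\mathbb E|G_y^{-1}y|^q,\qquad b_q=\mathbb E|g|^q\,\sup_y\phi_q(y).$$
Let $\chi_\nu^2$ and
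$$B_1\sim\mathrm{Beta}\big(\tfrac r2,\tfrac\nu2\big),\quad B_2\sim\mathrm{Beta}\big(\tfrac{\nu+1}2,\tfrac{r-1}2\big),\quad B_3\sim\mathrm{Beta}\big(\tfrac12,\tfrac{r-1}2\big)$$
be independent, with $\chi_0^2=0$ and $B_1=1$ when $\nu=0$.

**Lemma 1.** *For $y\ne0$ and $|z|=1$,*
$$|G_y^{-1}y|\overset d=\frac{|y|}{|y|^2+\chi^2_\nu}\,B_2^{-1/2},\qquad |W_1z|\overset d=\xi:=B_1\sqrt{B_3/B_2}.$$
*Hence $\Phi$ is finite exactly on $(-1,\nu+1)$ and tends to infinity at both ends. For $0<q<\nu$, the function $\phi_q$ is continuous and vanishes at infinity.*

*Proof.* Rotate so that $y=|y|e_1$. Write the matrix with rows $v_2,\dots,v_k$ as $[a,A]$, where $a$ is its first column, and put $c=A^\dagger a$. Block inversion gives
$$G_y^{-1}e_1=\frac{(1,-c)}{|y|^2+|a-Ac|^2}.$$
By Gaussian regression theory, $|a-Ac|^2\sim\chi_\nu^2$ is independent of $c$, and $|c|^2$ is distributed as a ratio $\chi^2_{r-1}/\chi^2_{\nu+1}$ of independent variables. Thus $(1+|c|^2)^{-1}\sim B_2$, which proves the first identity.

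For the second, take $y=v_1$ and multiply by $|v_1^\top z|=|v_1|\sqrt{B_3}$. The claim about $\Phi$ follows from the beta moments. The claim about $\phi_q$ follows by dominated convergence from
$$|y|/(|y|^2+\chi_\nu^2)\le1/(2\chi_\nu).\qquad\square \tag{4}$$

The next lemma shows that large errors decay faster than the mean square.

**Lemma 2.** *If $k\ge2r+1$ and $\nu\ge5$, then $b_3<\lambda$ or $b_4<\lambda$.*

*Proof.* We have $\mathbb EB_2^{-2}=\frac{(k-2)(k-4)}{(\nu-1)(\nu-3)}$ and $\mathbb E\chi_\nu^{-4}=\frac1{(\nu-2)(\nu-4)}$. By (4),
$$\frac{b_4}{\lambda}\le\frac3{16(r+2)}\cdot\frac k{k-r-2}\cdot\frac{k+2}{k-r-3}\cdot\frac{k-4}{k-r-4}.$$
The right side decreases in $k$. Along $k=2r+1$ it also decreases in $r$. At $(r,k)=(2,8),(3,9),(4,10),(5,12),(6,13)$ it is at most $0.63,\ 0.78,\ 0.94,\ 0.60,\ 0.69$, respectively.

This leaves $(2,7),(3,8),(4,9),(5,11)$. For $s>0$, Cauchy–Schwarz with respect to $dx/x$ gives
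$$\mathbb E\Big(\frac{\sqrt s}{s+\chi_\nu^2}\Big)^3=\frac1{2^{\nu/2}\Gamma(\nu/2)}\int_0^\infty\frac{(sx)^{3/2}}{(s+x)^3}\,x^{(\nu-3)/2}e^{-x/2}\,\frac{dx}x\le\frac{\sqrt{\Gamma(\nu-3)/30}}{2^{\nu/2}\Gamma(\nu/2)}.$$
Multiply by $k$, by $\mathbb E|g|^3=2\sqrt{2/\pi}$, and by
$$\mathbb EB_2^{-3/2}=\frac{\Gamma(\nu/2-1)\,\Gamma(k/2)}{\Gamma((\nu+1)/2)\,\Gamma((k-3)/2)}.$$
For the four pairs, this bounds $b_3$ by $0.41,\ 0.63,\ 0.90,\ 0.75$. The corresponding values of $\lambda$ are $5/9,\ 3/4,\ 21/22,\ 63/65$. $\square$

The following is the usual tilting argument for branching random walks (Biggins, 1977).

**Lemma 3.** *For even $T$, let $P$ and $\tilde P$ be independent products, each of $T/2$ independent copies of $W_1$. Put $\Pi=\|P\|\|\tilde P\|$. Then for every matrix $Z$,*
$$k^T\,\mathbb E\big[\|PZ\tilde P^\top\|_F^2;\ \Pi\le\tfrac14\big]\ge\Lambda^Te^{-o(T)}\|Z\|_F^2.$$

*Proof.* Both products have rank one, and their laws are invariant under orthogonal conjugation. Their right singular directions are therefore uniform and independent of their norms. So the expectation equals $r^{-2}\|Z\|_F^2\,\mathbb E[\Pi^2;\Pi\le\frac14]$.

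Multiplying from the right, one factor at a time, shows that $\Pi\overset d=w\,\xi_1\cdots\xi_{T-2}$. Here the $\xi_s$ are independent copies of $\xi$, and $w$ is an independent product of two copies of $\|W_1\|$.

Let $q\le2$ attain $\Lambda$, and tilt the law of each $\xi_s$ by $\xi_s^q$. Then
$$k^{T-2}\,\mathbb E[\Pi^2;\Pi\le\tfrac14]=\Lambda^{T-2}\,\tilde{\mathbb E}[w^q\Pi^{2-q};\Pi\le\tfrac14].$$
Under the tilted law, $\log\xi_s$ has mean $\Phi'(q)/\Phi(q)$ and finite positive variance. Restrict $w$ to a compact subinterval of $(0,\infty)$ of positive probability.

If $q<2$, the mean is zero. By the central limit theorem, the event $e^{-\sqrt T}\le\Pi\le\frac14$ then has probability bounded below. If $q=2$, the mean is nonpositive, and the event $\Pi\le\frac14$ has probability bounded below. In both cases the last expectation is at least $e^{-O(\sqrt T)}$. $\square$

For a family $a=(a_j)_{j\le n}$, let $\bar a$ be its average and $\mathcal A_ia$ its average over $\Omega_i$.

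**Lemma 4.** *There are sets of triples $(U,V,\Omega)$, of probability tending to one, on which the following statements and their transposes hold uniformly, with $\omega=C\log^{-5/2}N$.*

*(R1) $|v_j|\le C\sqrt{\log N}$ and $|\Omega_i|=(1+O(\omega))pn$.*

*(R2) $\frac1m\sum_i|\mathcal A_ia-\bar a|^2\le\omega^2\,\overline{|a|^2}$ for every $a$.*

*(R3) The empirical laws of $(v_j)_{j\le n}$ and of each $(v_j)_{j\in\Omega_i}$ converge to $\mathcal N(0,I_r)$, weakly and with sixth moments.*

*Proof.* Gaussian and binomial tail bounds give (R1). By the matrix Bernstein inequality (Tropp, 2015), the indicator matrix of $\Omega$ is within $C\sqrt{pN\log N}=O(\omega p\sqrt{mn})$ of its mean in spectral norm. Together with (R1), this gives (R2).

For (R3), condition on $\Omega$. Apply the scalar Bernstein inequality to a bounded continuous function of $v$, or to $|v|^6$ truncated at $C\log^3N$. A fixed deviation has probability at most $e^{-c\log^3N}$. A union bound over $i$ and a diagonal argument over countably many test functions finish the proof. $\square$

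We call these triples *regular*. By (R1)–(R3), for $0\le b\le4$,
$$\frac1m\sum_i|u_i|^b|\mathcal A_ia-\bar a|^2\le o(1)\overline{|a|^2},\qquad \frac1m\sum_i|u_i|^b|\mathcal A_ia|^2\le C|\bar a|^2+o(1)\overline{|a|^2}. \tag{5}$$
Now let $f\ge0$ be bounded and continuous, $a_j\ge0$, $\delta_j\in\mathbb R^r$ and $2\le b\le4$. Exchanging the sums and using (R1) and (R3) in each column gives
$$\frac1m\sum_if(u_i)\,\mathcal A_i\big(a\,|\delta^\top u_i|^b\big)\le\frac1n\sum_ja_j\Big(\mathbb E\big[f(u)|\delta_j^\top u|^b\big]+o(1)|\delta_j|^b\Big), \tag{6}$$
where $u\sim\mathcal N(0,I_r)$. Both estimates hold simultaneously for all $a$ and $\delta$. This is why no fresh observations are needed.

## 7 Proof for Main Theorems

### 7.1 Proof of Theorem 1

For $k\ge r+2$, Lemma 1 gives
$$\Phi(2)=k\cdot\frac{r(r+2)}{k(k+2)}\cdot\frac{k-2}{k-r-1}\cdot\frac1r=\lambda,\qquad 1-\lambda=\frac{k(k-2r-1)+2}{(k+2)(k-r-1)}.$$
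The function $\log\Phi$ is convex. With $\psi$ the digamma function, its derivative at $2$ is
$$d_{r,k}=-\big[\psi(\tfrac k2+2)-\psi(\tfrac r2+2)\big]+\tfrac12\big[\psi(\tfrac k2-1)-\psi(\tfrac r2+1)\big]+\tfrac12\big[\psi(\tfrac32)-\psi(\tfrac{k-r-1}2)\big].$$
This decreases in $k$, because $\psi$ is increasing and concave.

Let $k=2r$ and $r\ge3$. The first bracket is positive and exceeds the second by $\frac1{r-1}+\frac1r+\frac1{r+1}-\frac2{r+2}>0$. The third is nonpositive. Hence $d_{r,2r}<0$. For $r=2$, the identity $\psi(x+1)=\psi(x)+1/x$ gives $d_{2,4}=1/6$ and $d_{2,5}=-37/105$.

So $d_{r,k}<0$ whenever $k\ge2r+1$, and then $\Lambda=\Phi(2)=\lambda<1$.

Now let $k\le2r$. The minimum defining $\Lambda$ is attained, so it suffices to show that $\Phi(q)>1$ for each $q\le2$.

- **$q\le0$.** The variable $B_2$ stochastically dominates $B_3$, so $\mathbb E\log\xi\le0$. Jensen's inequality gives $\Phi(q)\ge k$.
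- **$0<q\le1$.** The vectors $W_lz$ sum to $z$ and are almost surely not all parallel. Hence $\sum_l|W_lz|^q\ge(\sum_l|W_lz|)^q>1$.
- **$1\le q\le2$.** Both $\mathbb EB_2^{-q/2}$ and $k\,\mathbb EB_1^q\propto\Gamma(k/2+1)/\Gamma(k/2+q)$ are nonincreasing in $k$, so we may take $k=2r$. Convexity gives $\log\Phi(q)\ge\log\frac{r+2}{r+1}-\max\{d_{r,2r},0\}$. This is positive, since $\log\frac43>\frac16$. $\square$

### 7.2 Proof of Theorem 2

Let $\sigma$ exceed the spectral radius of $\mathcal T$. Then $A=\sum_{s\ge0}\sigma^{-s}\mathcal T^s(I)$ is positive definite and $\mathcal T(A)\preceq\sigma A$. Put $z_l=v_l/(v_l^\top Av_l)^{1/2}$ and $H=\mathbb Ez_1z_1^\top$, so that $\operatorname{tr}(HA)=1$.

The matrix $\sum_lW_lAW_l^\top$ is the covariance of ordinary least squares with design vectors $v_l$ and noise variances $v_l^\top Av_l$. By the Gauss–Markov theorem it dominates $(\sum_lz_lz_l^\top)^{-1}$. Therefore
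$$\sigma\ge\operatorname{tr}(H\mathcal T(A))\ge\mathbb E\,z_{k+1}^\top\Big(\sum_{l\le k}z_lz_l^\top\Big)^{-1}z_{k+1},$$
where $z_{k+1}$ is an independent copy of $z_1$.

We finish as in Mourtada (2019, Corollary 1). The right side equals $\mathbb E[\ell/(1-\ell)]$, where $\ell$ is the leverage of $z_{k+1}$ among the $k+1$ vectors. Exchangeability gives $\mathbb E\ell=r/(k+1)$, and Jensen's inequality gives $\sigma\ge r/(k-r+1)$. $\square$

### 7.3 Proof of Theorem 3

We describe an odd step; even steps are symmetric. After a change of basis, write $y_j=v_j+D^{-1}\delta_j$ and call $\delta=(\delta_j)$ the *state*.

Fix $\varepsilon>0$ and $q\in\{3,4\}$. Put $f=\phi_2+\varepsilon$, which is bounded and uniformly continuous by Lemma 1. For finitely many disjoint sets $O_a\subset\mathbb R^r$, define
$$e^2=\overline{|\delta|^2},\qquad Q=\overline{f(v)|\delta|^2},\qquad h=\overline{|\delta|^q},\qquad \mathcal B=\sum_a\Big|\overline{1_{O_a}(v)\,\delta}\Big|^2.$$
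Note that $\varepsilon e^2\le Q\le Ce^2$. The quantity $h$ controls large errors, and $\mathcal B$ controls correlations between the equations of a row.

Let $\beta=\mathbb P(\sum_{l\le k}v_lv_l^\top\succeq\tau I)$ for Gaussian $v_l$. Then $\beta\to1$ as $\tau\to0$, and we assume $\beta>1/2$. Call row $i$ *good* if
$$\mathcal A_i\min\{|\delta|,1\}\le e+\log^{-1/4}N.$$
For now, let good rows draw until a list is accepted.

**Lemma 5.** *Let $k\ge2r+1$. The sets $O_a$ can be chosen so that the following holds along every sequence of regular triples and states with $N\to\infty$ and $e\to0$. The new factor has a state $\delta^+$ satisfying*

*(i) $\mathbb EQ^+\le\big(\frac{\lambda+\varepsilon}\beta+\varepsilon\big)Q+C(h+\mathcal B)+o(e^2)$;*

*(ii) $\mathbb E\mathcal B^+=o(e^2)$;*

*(iii) $\mathbb Eh^+\le(b_q/\beta+\varepsilon)h+o(e^2)$, if $q<\nu$;*

*(iv) $\mathbb E(e^+)^2\le Ce^2$ and $\mathbb Eh^+\le Ce$.*

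*Proof.* **Step 1: the update and the bad rows.** We have $\Sigma\to I$, so an accepted list satisfies $G:=Y_S^\top Y_S\succeq\tau I/2$. The update is $x_i=(D+K_i)u_i$, where
$$K_i=Y_S^\dagger V_SD-D=-\sum_{j\in S}G^{-1}y_j\delta_j^\top. \tag{7}$$
In particular, $|G^{-1}y_j|^2\le2/\tau$ and $\|K_i\|\le C(1+\|V_S\|)$. If no list is accepted, then $K_i=-D$. In all cases, (R1) gives $|K_iu_i|\le C\log N$.

By (R2) and Chebyshev's inequality, the fraction of rows that are not good is at most $Ce^2\log^{-9/2}N$. These rows contribute $o(e^2)$ to each moment of order at most four below. From now on, sums over $i$ run over good rows.

**Step 2: limits in a good row.** Uniformly over good $i$, the empirical law of $(y_j)_{j\in\Omega_i}$ tends weakly to $\mathcal N(0,I)$. The acceptance probability $\beta_i$ therefore tends to $\beta$.

Fix the first vector of a list to be $y$, or the first two to be $y,y'$, and draw the others from $\Omega_i$. Put
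$$g_i(y)=1_{\rm acc}\,G^{-1}y,\qquad c_i(y,y')=\mathbb E\big[1_{\rm acc}\,y^\top G^{-2}y'\big].$$
These quantities are bounded. We claim that, uniformly in $i$ and $y$,
$$\mathbb Eg_i(y)\to w(y),\qquad k\,\mathbb E|g_i(y)|^b\le\phi_b(y)+o(1)\quad(b=2,q), \tag{8}$$
and that $c_i\to c$ uniformly on compact sets. Here $w$ and $c$ are the bounded continuous functions obtained by using Gaussian vectors and $\Sigma=I$.

It suffices to check this along sequences of rows and arguments. If the arguments converge, use the continuous mapping theorem. The boundary of the acceptance set is null, because the Gram matrix of $k-2\ge r$ Gaussian vectors has a density. If $|y|\to\infty$, let $G'$ be the Gram matrix of the other $k-1$ vectors. It has an invertible limit in law, so $G^{-1}y=G'^{-1}y/(1+y^\top G'^{-1}y)\to0$ in probability. This proves the claim.

**Step 3: recentering.** Define the deterministic matrix
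$$\bar K=-\frac k\beta\,\overline{w(y)\delta^\top},\qquad \|\bar K\|\le Ce.$$
By (7), $\mathbb EK_i=-(k/\beta_i)\,\mathcal A_i\big(\mathbb Eg_i(y)\,\delta^\top\big)$. Hence (8) and (5) give
$$\frac1m\sum_i|u_i|^2\|\mathbb EK_i-\bar K\|^2=o(e^2). \tag{9}$$
Choose the new basis so that the rows are $(D+\bar K)^{-1}x_i=u_i+D^{-1}\delta_i^+$. Then
$$\delta_i^+=D(D+\bar K)^{-1}(K_i-\bar K)u_i,$$
and the prefactor is a common deterministic matrix $I+O(e)$.

Since $|K_iu_i|^2\le C\sum_{j\in S}(\delta_j^\top u_i)^2$, estimate (6) gives $\mathbb E(e^+)^2\le Ce^2$. The bound $\|K_i\|\le C(1+\|V_S\|)$ and (R3) give $\frac1m\sum_i\mathbb E|\delta_i^+|^{2q-2}\le C$. Cauchy–Schwarz now yields $\mathbb Eh^+\le Ce$, which proves (iv).

By (9), the vector $\frac1m\sum_i1_{O_a}(u_i)(K_i-\bar K)u_i$ has mean $o(e)$. Its variance is $O(e^2/m)$, since the rows draw independently. This proves (ii).

**Step 4: the second moment.** We have $\mathbb E|(K_i-\bar K)u_i|^2\le\mathbb E|K_iu_i|^2+|(\mathbb EK_i-\bar K)u_i|^2$. By (9), it remains to bound $\frac1m\sum_if(u_i)\,\mathbb E|K_iu_i|^2$. Expanding (7) gives
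$$\beta_i\,\mathbb E|K_iu_i|^2=k\,\mathcal A_i\big(\mathbb E|g_i(y)|^2(\delta^\top u_i)^2\big)+\frac{k(k-1)}{|\Omega_i|^2}\sum_{j,l\in\Omega_i}c_i(y_j,y_l)(\delta_j^\top u_i)(\delta_l^\top u_i).$$

Consider the first term. The definitions and Theorem 1 give $\mathbb E[f(u)(\delta_j^\top u)^2]=(\lambda+\varepsilon)|\delta_j|^2$. Boundedness and uniform continuity give $\phi_2(y_j)\le f(v_j)+C|\delta_j|^{q-2}$. By (8) and (6), this term contributes at most
$$\frac{\lambda+\varepsilon}\beta Q+Ch+o(e^2).$$

For the second term, take $R,\varepsilon'>0$. Partition the ball of radius $R$ into finitely many sets $O_a$ such that $c$ is within $\varepsilon'$ of a constant $c_{ab}$ on each $O_a\times O_b$. Let $\iota_j$ be the indicator that $|v_j|>R$ or $|\delta_j|>\sqrt e$. Then $\bar\iota\le\mathbb P(|v|>R)+o(1)$, and
$$\Big|c_i(y_j,y_l)-\sum_{a,b}c_{ab}1_{O_a}(v_j)1_{O_b}(v_l)\Big|\le\varepsilon'+o(1)+C(\iota_j+\iota_l).$$
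Apply (5) to $|\delta|$ and $\iota|\delta|$, and use Cauchy–Schwarz. The approximation error contributes at most $C(\varepsilon'+\bar\iota^{1/2}+o(1))e^2$, where $C$ is independent of $R$ and $\varepsilon'$. Choose $R$ and $\varepsilon'$ so that this is at most $\varepsilon^2e^2\le\varepsilon Q$.

By (5) again, the step function contributes at most
$$C\sum_a\frac1m\sum_i|u_i|^2\big|\mathcal A_i(1_{O_a}(v)\delta)\big|^2\le C\mathcal B+o(e^2).$$
This proves (i).

**Step 5: the higher moment.** Isolating the largest summand shows that, for any $\varepsilon'>0$,
$$\Big|\sum_{l\le k}a_l\Big|^q\le(1+\varepsilon')\sum_l|a_l|^q+C\sum_{l\ne l'}|a_l|^{q/2}|a_{l'}|^{q/2}.$$
Apply this to $K_iu_i$. By (8) and (6), the first sum contributes at most $((1+\varepsilon')b_q/\beta+o(1))h$. By (5), the second contributes at most
$$\frac Cm\sum_i|u_i|^q\big(\mathcal A_i|\delta|^{q/2}\big)^2\le Ce^q+o(h).$$
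Subtracting $\bar Ku_i$ costs another factor $1+\varepsilon'$ and a term $Ce^q$. Since $e^q=o(e^2)$, a small enough $\varepsilon'$ gives (iii). $\square$

**Proof of Theorem 3.** Take $\tau$ and $\varepsilon$ so small that $(\lambda+\varepsilon)/\beta+3\varepsilon\le\rho$. We may assume that $\theta_0$ is small, since otherwise the probability bounds are vacuous. Then $Z_0$ has a state with $e_0\le C\theta_0$.

(a) Choose $q$ with $b_q<\lambda$ by Lemma 2. With $C$ from Lemma 5(i), put
$$\Psi=Q+(C/\varepsilon)(h+\mathcal B).$$
Lemma 5 holds along arbitrary sequences. So there is $c_0>0$ such that, for all large $N$ and all regular triples,
$$\Psi\le c_0\quad\Longrightarrow\quad\mathbb E\Psi^+\le\rho\Psi,\ \text{ and }\beta_i\ge\tfrac12\text{ for all good rows}.$$
The process $(\rho^{-t}\Psi_t)_{t\ge1}$, stopped when it first exceeds $c_0$, is therefore a nonnegative supermartingale. By (ii) and (iv), $\mathbb E\Psi_1\le C\theta_0$. The maximal inequality shows that $\Psi_t\le c_0\rho^t$ for all $t\ge1$, except with probability at most $C\theta_0$.

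On this event, the formulas for $x_i$ and $y_j$ give $\theta_t\le Ce_t$ and $\|L_t-L_*\|_F\le C(e_{t-1}+e_t)\|L_*\|_F$. A small enough $c_0$ yields the stated bounds.

(b) Take $q=4$ and $\Psi=Q+(C/\varepsilon)\mathcal B$. Since $h\le Ne^4$, the term $Ch$ in (i) is at most $\varepsilon Q$ when $\Psi\le c_0/N$ and $c_0$ is small. Repeat the argument from $t=0$ with threshold $c_0/N$, using $\Psi_0\le C\theta_0^2$.

Finally, restore the limit on the number of draws. The probability that some good row reaches it before the stopping time is at most $\sum_tN\cdot2^{-t}N^{-2}=1/N$.

For the cost stated in Remark 2, note that a good row uses at most two draws on average. The other rows form a fraction $O(\rho^t\log^{-9/2}N)$ and use $O(t+\log N)$ draws each. $\square$

### 7.4 Proof of Theorem 4

**Step 1: the limiting recursion.** Let $\mu_0$ be the law of $(v,\alpha v+v')$, where $v,v'$ are independent standard Gaussian vectors. Given a law $\mu_t$ of pairs $(v,y)$, put $\Sigma_t=\mathbb Eyy^\top$. Draw $k$ independent pairs from $\mu_t$, stack them as $(V_S,Y_S)$, and repeat until $Y_S^\top Y_S\succeq\tau\Sigma_t$. Put $J_{t+1}=Y_S^\dagger V_SD$. Let $\mu_{t+1}$ be the law of $(u,J_{t+1}u)$, with $u$ an independent Gaussian vector.

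By induction, $\mu_t$ has a density and finite second moments, and its $y$-marginal has full support. Indeed, these properties make the acceptance probability positive. For fixed $Y_S$ of full rank, the map $V_S\mapsto Y_S^\dagger V_SD$ is linear and onto. So $J_{t+1}$ has a density and is almost surely invertible. Also $\|J_{t+1}\|\le C_t\|V_S\|$. The properties for $\mu_{t+1}$ follow.

We claim that the empirical law of the pairs (true row, row of $Z_t$) tends to $\mu_t$ in probability, weakly and with second moments. This is clear for $t=0$. For the inductive step, it suffices to consider a deterministic sequence of regular triples and factors for which convergence holds at time $t$.

By (R2), any fixed weak neighborhood of $\mu_t$ contains the empirical law of $(v_j,y_j)_{j\in\Omega_i}$ for all but an $O(\omega^2)$ fraction of rows. The acceptance probability and the law of $Y_S^\dagger V_SD$ are continuous at $(\mu_t,\Sigma_t)$, because the boundary of the test is null. The rows draw independently, and the limit on draws tends to infinity. Weak convergence at time $t+1$ follows.

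Rows whose acceptance probability is at least half its limit satisfy $\mathbb E|x_i|^4\le C_t|u_i|^4$. The remaining rows contribute $O(\omega^2\log^4N)=o(1)$ to the average fourth moment. Second moments therefore converge too, which proves the claim. In particular,
$$\theta_t^2\to\vartheta_t^2=1-\lambda_{\min}(M_t^\top\Sigma_t^{-1}M_t),\qquad M_t=\mathbb Eyv^\top.$$

**Step 2: reduction.** Fix $0<\rho<\Lambda$. We find $\vartheta_*>0$ such that, for all small $\tau$,
$$\vartheta_t\le\vartheta_*\text{ for all }t\ge t_0\ge1\quad\Longrightarrow\quad\limsup_t\vartheta_t^{2/t}\ge\rho. \tag{10}$$
This proves both parts. In (a), Theorem 1 lets us take $\rho>1$, so the hypothesis of (10) is impossible. In (b), $\Lambda=\lambda$, and if the hypothesis fails for every $t_0$, the upper limit equals $1$.

Consider a $k$-ary tree of even depth $T$, with an independent Gaussian vector at each vertex other than the root. Iterating (3) from the leaves $\ell$ gives the linear map
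$$\mathcal L(F)=\sum_\ell P_\ell F_\ell\tilde P_\ell^\top.$$
Each pair $(P_\ell,\tilde P_\ell)$ is distributed as in Lemma 3. Put $\Pi_\ell=\|P_\ell\|\|\tilde P_\ell\|$. Let $\mathcal R$ be the event that the Gram matrix of every group of $k$ siblings lies between $R^{-1}I$ and $RI$.

By Lemma 3 and monotone convergence, we can fix $T$ and then $R$ so that, for all $Z$,
$$\sum_\ell\mathbb E\big[\|P_\ell Z\tilde P_\ell^\top\|_F^2;\ \Pi_\ell\le\tfrac14,\ \mathcal R\big]\ge20\rho^T\|Z\|_F^2. \tag{11}$$
Let $\tau\le1/(4R)$ and $\vartheta_*=\eta^4$, where $\eta>0$ is small. Constants below may depend on $T$ and $R$, but not on $\eta,\tau,\alpha,t$. Assume the hypothesis of (10), and let $t\ge t_0$.

**Step 3: normalization.** We have $M_t=\mathbb EJ_t$, and this matrix is invertible because $\vartheta_t<1$. Put $F^{(t)}=D(M_t^{-1}J_t-I)$, which has mean zero. In the basis $y\mapsto M_t^{-1}y$, the second-moment matrix is
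$$I+D^{-1}\,\mathbb E\big[F^{(t)}F^{(t)\top}\big]D^{-1},$$
and its norm is $(1-\vartheta_t^2)^{-1}\le2$. Hence
$$\mathbb E\|F^{(t)}\|_F^2\le C\vartheta_t^2,\qquad \mathbb P(\|F^{(t)}\|_F>\eta^2)\le C\eta^4. \tag{12}$$
A candidate list now has $y_l=v_l+D^{-1}F_lv_l$, where the $F_l$ are independent copies of $F^{(t)}$, independent of the $v_l$. By (2), an accepted list with Gram matrix $G$ gives
$$D+F^{(t+1)}=A_t\Big(D-\sum_lG^{-1}y_lv_l^\top F_l^\top\Big) \tag{13}$$
for a deterministic matrix $A_t$.

By (12), with positive probability the first candidate satisfies $R^{-1}I\preceq\sum_lv_lv_l^\top\preceq RI$, while all its $F_l$ and also $F^{(t+1)}$ have norm at most $\eta^2$. Such a candidate is accepted. Equation (13) then shows that $A_t=I+O(\eta^2)$.

**Step 4: two copies.** Put independent copies of $F^{(t)}$ on the leaves and apply (13) up the tree. When a test fails at a vertex of height $s$, give that vertex an independent copy of $F^{(t+s)}$. This is rejection sampling, so the root has the law of $F^{(t+T)}$.

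On $\mathcal R$, if all leaves have norm at most $\eta$, every test is passed. The root is then a smooth function $H$ of the leaves. By Step 3, $\|H(0)\|_F\le C\eta^2$, and the derivative of $H$ is within $C\eta$ of $\mathcal L$.

Following the bivariate construction of Aldous and Bandyopadhyay (2005), run the tree twice, with the same Gaussian vectors and independent leaves $F_\ell,F'_\ell$. Put $s_\ell=\max\{\|F_\ell\|_F,\|F'_\ell\|_F\}$ and
$$\mathcal E=\mathcal R\cap\Big\{\max_\ell s_\ell\le\eta,\ \sum_\ell\Pi_\ell s_\ell\le\eta/2\Big\}.$$
On $\mathcal E$, both roots have norm at most $\eta/2+C\eta^2\le\eta$. Define the truncated variance
$$a_t=\min_Z\ \mathbb E\big[\|F^{(t)}-Z\|_F^2;\ \|F^{(t)}\|_F\le\eta\big].$$
Since $F^{(t)}$ has a density, (12) gives $0<a_t\le C\vartheta_t^2$. Moreover,
$$\mathbb E\big[\|F_\ell-F_\ell'\|_F^2;\ s_\ell\le\eta\big]=2\,\mathbb P(\|F^{(t)}\|_F\le\eta)\,a_t\in[a_t,2a_t].$$
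Comparing both roots with the minimizer for $a_{t+T}$, and using the derivative bound, we obtain
$$4a_{t+T}\ge\mathbb E\big[\|H(F)-H(F')\|_F^2;\mathcal E\big]\ge\tfrac12\,\mathbb E\big[\|\mathcal L(F-F')\|_F^2;\mathcal E\big]-C\eta^2a_t. \tag{14}$$

Swapping $F_\ell$ and $F'_\ell$ at one leaf preserves both the joint law and $\mathcal E$. The cross terms in the last expectation therefore vanish.

For small $\eta$ and each $\ell$, the event $\mathcal E$ contains the intersection of the three independent events
$$\mathcal R\cap\{\Pi_\ell\le\tfrac14\},\qquad\{s_\ell\le\eta\},\qquad\{s_{\ell'}\le\eta^2\text{ for all }\ell'\ne\ell\}.$$
The third has probability at least $1/2$ by (12). By (11), the last expectation in (14) is thus at least $10\rho^Ta_t$. For small $\eta$, this gives
$$4a_{t+T}\ge(5\rho^T-C\eta^2)\,a_t\ge4\rho^Ta_t.$$
Hence $C\vartheta_{t_0+jT}^2\ge\rho^{jT}a_{t_0}$ for all $j\ge0$, which proves (10). $\square$
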